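# Power Optimality of Standardized Margin Calibration via a Supporting Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty-Normalized Empirical Calibration (UNEC) selects candidates whose standardized predicted margin exceeds a cutoff chosen on held-out data. The main theorem of Wang et al. (2026) states that, under a location–scale model, UNEC is asymptotically as powerful as the best observation-wise rule controlling the false discovery rate. We give a short proof whose only external input, beyond basic probability, is Hoeffding's inequality. Each rule is represented by a point in the plane, and one supporting line both bounds the power of every competitor and forces UNEC toward the oracle point. No cutoff needs to converge, and the finite-sample oracle is never constructed. The argument also replaces uniform consistency of the estimators by consistency in probability and lets all sample sizes grow at arbitrary relative rates. The companion theorem on risk control for bounded losses follows in a few more lines.

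## 1 Introduction

A screening procedure should find many good candidates while keeping the average loss among its selections below a prescribed level. UNEC (Wang et al., 2026) does this by choosing the lowest score cutoff whose held-out average loss is acceptable. Its central guarantee is *power optimality*: asymptotically, no valid rule that examines candidates one at a time does better, even with knowledge of the distribution.

The original proof reduces the competitors to threshold rules and then establishes three cutoff limits. The calibrated cutoff converges to a population cutoff for the fitted score. That cutoff converges to the oracle cutoff. Finally, the optimal cutoff for a finite test sample also converges to the oracle cutoff. Yet the conclusion concerns only risk and power. Can it be proved without tracking cutoffs?

We show that it can. Under binary loss, risk and power depend on a rule only through its selection probability $p$ and its excess loss $e$. The oracle has coordinates $(\beta^o,0)$, and every rule satisfies $e\ge\kappa(p-\beta^o)$ for a fixed $\kappa>0$. Calibration gives $e\le o_{\mathbb P}(1)$ and $p\ge\beta^o-o_{\mathbb P}(1)$. For UNEC, therefore,
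$$
-o_{\mathbb P}(1)\le\kappa(p-\beta^o)\le e\le o_{\mathbb P}(1),
$$
so its coordinates converge to those of the oracle. The middle inequality also shows that no valid competitor can do appreciably better. Section 4 states the results, and Appendix A contains the complete proofs.

## 2 Background and Related Work

**Problem setup.** Let $(X,Y)$ be a covariate–response pair with loss $L=\ell(X,Y)\in[0,1]$. Fix a target $c$ and a level $q\in(0,1)$, and put $\gamma=\mathbb P(Y\ge c)$. We have a calibration sample $(X_i,Y_i)_{i\le n}$ and a test sample $(X'_j,Y'_j)_{j\le m}$. These observations and $(X,Y)$ are i.i.d. and independent of the training stage.

An *observation-wise rule* is a measurable map $S$ from covariates to $\{0,1\}$. Its selective discovery risk (SDR) and power are
$$
\mathrm{SDR}_m(S)=\mathbb E\,\frac{\sum_j L'_jS(X'_j)}{1\vee\sum_jS(X'_j)},\qquad
\mathrm{Power}_m(S)=\mathbb E\,\frac{\sum_j\mathbf 1\{Y'_j\ge c\}S(X'_j)}{1\vee\sum_j\mathbf 1\{Y'_j\ge c\}}.
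$$
For the binary loss $L=\mathbf 1\{Y<c\}$, the SDR is the false discovery rate (FDR). The *oracle power envelope* is
$$
\Pi_m=\sup\{\mathrm{Power}_m(S):S\text{ deterministic},\ \mathrm{SDR}_m(S)\le q\}.
$$

**Calibrated selection.** Jin and Candès (2023) control the FDR with conformal $p$-values, and Bai and Jin (2026) treat bounded losses with $e$-values. Qin et al. (2025) use the same cutoff rule as UNEC with a likelihood-ratio score, and prove asymptotic optimality under a correctly specified working model with atomless scores. Solomon et al. (2026) obtain oracle-power bounds for related procedures that report informative prediction sets using learned class probabilities. Their benchmark constrains a ratio of expectations. The two theorems reproved here are Theorems 1 and 3 of Wang et al. (2026).

**Origins of the tools.** The individual ingredients below are known. Linearizing the risk constraint is standard in selective prediction (Angelopoulos et al., 2025; Angelopoulos, 2026). The supporting line comes from the pointwise inequality of Neyman and Pearson (1933), which underlies optimality results for the marginal FDR (Sun and Cai, 2007; Cai et al., 2019) and appears in Lagrangian form in Solomon et al. (2026). Analyzing an empirically constrained optimizer by concentration and comparison with a fixed feasible rule is familiar from constrained classification (Scott et al., 2009; Rigollet and Tong, 2011). Our contribution is to combine these tools so that one inequality does the work of the threshold reduction and the three cutoff limits.

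## 3 UNEC in Linear Coordinates

**Coordinates of a rule.** Define
$$
p(S)=\mathbb E\,S(X),\qquad e(S)=\mathbb E[(L-q)S(X)],\qquad \mathrm{Pow}(S)=\mathbb P\{S(X)=1\mid Y\ge c\},
$$
the last when $\gamma>0$. These integrate over $(X,Y)$ only, so they are random if $S$ depends on data. The mean loss given selection is $Q(S)=q+e(S)/p(S)\in[0,1]$, which we set to $0$ if $p(S)=0$.

Given which test points are selected, each selected loss has mean $Q(S)$. Given which test points meet the target, each of those is selected with probability $\mathrm{Pow}(S)$. Hence, for deterministic $S$,
$$
\mathrm{SDR}_m(S)=Q(S)\{1-(1-p(S))^m\},\qquad
\mathrm{Power}_m(S)=\mathrm{Pow}(S)\{1-(1-\gamma)^m\}.\tag{1}
$$
This computation goes back to Storey (2003) and is also used by Wang et al. For a random rule independent of the test sample, take expectations of the right-hand sides. Under binary loss we also have
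$$
\mathbb P\{S(X)=1,\ Y\ge c\}=(1-q)p(S)-e(S).\tag{2}
$$

**The procedure.** Training samples of sizes $n_0$ and $n_1$ produce estimates $\hat\mu$ and $\hat\sigma>0$, and the score is $Z(x)=\{\hat\mu(x)-c\}/\hat\sigma(x)$. Let $F(z)$ and $D(z)$ be the coordinates $p$ and $e$ of the rule $\mathbf 1\{Z\ge z\}$. With $Z_i=Z(X_i)$, their empirical versions are
$$
F_n(z)=\frac1n\sum_{i=1}^n\mathbf 1\{Z_i\ge z\},\qquad
D_n(z)=\frac1n\sum_{i=1}^n(L_i-q)\mathbf 1\{Z_i\ge z\}.
$$
All four functions vanish at $+\infty$. The empirical SDR at the cutoff $Z_i$ is at most $q$ exactly when $D_n(Z_i)\le0$. Thus UNEC is the rule
$$
\hat S=\mathbf 1\{Z\ge\hat z\},\qquad \hat z=\min\{Z_i:D_n(Z_i)\le0\},\qquad\min\emptyset=+\infty.
$$

## 4 Theoretical Guarantees

### 4.1 Risk control for a fixed score

Here we condition on the training stage, so that $Z$ is fixed. The following is Assumption 1 of Wang et al., written in terms of $D$.

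**Assumption 1 (Regularity).**

1. $Z(X)$ has no atoms.
2. $\mathbb EL>q$, and the set $\{z\in\mathbb R:F(z)>0,\ D(z)\le0\}$ is nonempty. Let $z^*$ be its infimum.
3. There are cutoffs $t_k>z^*$ with $t_k\to z^*$ and $D(t_k)<0$.

Write $S^*=\mathbf 1\{Z\ge z^*\}$ and $\beta=F(z^*)$.

**Theorem 1 (Asymptotic SDR control).** *Under Assumption 1, for any loss in $[0,1]$, $\hat z\to z^*$ almost surely as $n\to\infty$. For each $m$,*
$$
\mathrm{SDR}_m(\hat S)\to q\{1-(1-\beta)^m\}\le q,
$$
*and, if $\gamma>0$, $\mathrm{Power}_m(\hat S)\to\mathrm{Pow}(S^*)\{1-(1-\gamma)^m\}$.*

### 4.2 Power optimality for a learned score

We now average over the training stage as well, and take $L=\mathbf 1\{Y<c\}$. The *location–scale model* is $Y=\mu(X)+\sigma(X)\epsilon$, with $\sigma(X)>0$ and noise $\epsilon$ independent of $X$ whose distribution function $F_\epsilon$ is continuous.

The oracle score is $Z^o(x)=\{\mu(x)-c\}/\sigma(x)$. Let $F^o,D^o,z^o,S^o,\beta^o$ be the counterparts of $F,D,z^*,S^*,\beta$ for this score, and set
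$$
\kappa=F_\epsilon(-z^o)-q.
$$

**Theorem 2 (Asymptotic power optimality).** *Assume the location–scale model and Assumption 1 for $Z^o$. Suppose that*
$$
Z(X)\to Z^o(X)\quad\text{in probability as }n_0,n_1\to\infty.\tag{3}
$$
*Then $\beta^o,\kappa,\gamma>0$, and the following hold.*

*(a) For every $m\ge1$,*
$$
0\le\Pi_m-\mathrm{Power}_m(S^o)\le\frac{(1-\beta^o)^m}{\kappa\gamma}.
$$

*(b) As $\min(n_0,n_1,n)\to\infty$,*
$$
\sup_m|\mathrm{Power}_m(\hat S)-\mathrm{Power}_m(S^o)|\to0,\qquad
\limsup\,\sup_m\mathrm{SDR}_m(\hat S)\le q.
$$

*In particular, $\mathrm{Power}_m(\hat S)-\Pi_m\to0$ as $\min(n_0,n_1,n,m)\to\infty$.*

This contains Theorem 3 of Wang et al. They assume the same regularity of $Z^o$, together with uniform consistency of $\hat\mu$ and $\hat\sigma$, boundedness of $\mu-c$, and $\inf\sigma>0$. Their consistency assumption alone gives (3) by the continuous mapping theorem, because $\sigma(X)>0$.

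Their conclusion, made precise at the end of their proof, is that $|\mathrm{Power}_m(\hat S)-\Pi_m|$ vanishes when first $n$, then $(n_0,n_1)$, and then $m$ tend to infinity. Our joint limit implies this, with the innermost limit read as an upper limit. They obtain that innermost limit by applying Theorem 1 to the fitted score, which tacitly requires Assumption 1 for that score. When it holds, Theorem 1 gives the same limit here. Theorem 2 does not require it, so the fitted score may have atoms.

## 5 Discussion

The proof of Theorem 2 uses two short lemmas and does not use Theorem 1. The table compares it with the proof of Wang et al., the only earlier proof of this theorem known to us.

| Step in the original proof | Replacement |
|---|---|
| Dominate each rule by a threshold rule of equal mass | One pointwise inequality (Lemma 2) |
| Construct the finite-$m$ optimal cutoff and prove its convergence | The same inequality, with $e\le(1-p)^m$ |
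| Prove uniform convergence of the fitted score and of its risk and power curves | Convergence at one fixed cutoff |
| Prove a uniform law for the empirical risk ratio through VC classes | Hoeffding's inequality at $n+1$ points (Lemma 1) |
| Prove convergence of the empirical and the fitted population cutoffs | The chain of inequalities (5) |

For test-specific targets, their Theorem 5 merges the last two cutoff limits into one. That argument still uses threshold dominance, uniform convergence and cutoff consistency, and its benchmark includes only rules with $e\le0$.

The scope of the benchmark is unchanged. Rules that use the whole test sample can outperform observation-wise rules under an FDR constraint, even asymptotically (Nie and Wu, 2023). We have not revisited the finite-sample marginal risk bound of Wang et al. (their Theorem 2), which plays no role in either result above.

## Appendix A. Technical Proofs

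### A.1 Regularity and calibration

**Consequences of Assumption 1.** Since the score has no atoms, $F$ and $D$ are continuous on $[-\infty,\infty]$, with $D(-\infty)=\mathbb EL-q>0$. Hence $z^*$ is finite. Since $F$ is nonincreasing, $\beta>0$. The definition of $z^*$ and continuity then give
$$
D>0\ \text{ on }[-\infty,z^*),\qquad D(z^*)=0,\qquad F(t_k)\to\beta.\tag{4}
$$

**Concentration.** We use the following form of Hoeffding's (1963) inequality. If $W$ is a sum of at most $n$ independent variables, each lying in an interval of length one, then $\mathbb P(|W-\mathbb EW|>nu)\le2\exp(-2nu^2)$ for all $u>0$. Put
$$
r_n=2n^{-1/4},\qquad\alpha_n=4(n+1)\exp(-2\sqrt n).
$$
The next lemma needs no regularity assumption.

**Lemma 1 (Calibration).** *Fix any score, any loss in $[0,1]$, and any $t$ with $D(t)\le-r_n$. With probability at least $1-\alpha_n$,*
$$
D(\hat z)\le r_n\qquad\text{and}\qquad F(\hat z)\ge F(t)-2r_n.
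$$

*Proof.* With probability at least $1-\alpha_n$, both $|F_n-F|$ and $|D_n-D|$ are at most $r_n$ at all of $t,Z_1,\dots,Z_n$. Indeed, at $t$ apply Hoeffding's inequality with $u=n^{-1/4}$. At $Z_i$, condition on observation $i$ and apply it to the other $n-1$ terms; term $i$ adds at most $1/n\le u$ to the error. Then take a union bound over these $2(n+1)$ events.

Work on this event. Since $D_n(\hat z)\le0$, we get $D(\hat z)\le r_n$, also when $\hat z=+\infty$. Moreover $D_n(t)\le0$, and this implies $F_n(\hat z)\ge F_n(t)$. The implication is trivial if $F_n(t)=0$. Otherwise, the smallest $Z_i\ge t$ selects the same calibration points as $t$, so it is feasible and $\hat z\le Z_i$. Therefore
$$
F(\hat z)\ge F_n(\hat z)-r_n\ge F_n(t)-r_n\ge F(t)-2r_n.\qquad\square
$$

### A.2 Proof of Theorem 1

Since $\sum_n\alpha_n<\infty$, Lemma 1 at each $t_k$ and the Borel–Cantelli lemma give, almost surely,
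$$
\limsup_nD(\hat z)\le0,\qquad\liminf_nF(\hat z)\ge\sup_kF(t_k)=\beta.
$$
Every limit point $z\in[-\infty,\infty]$ of $\hat z$ thus satisfies $D(z)\le0$ and $F(z)\ge\beta$. The first inequality excludes $z<z^*$ by (4). The second excludes $z>z^*$, because $D(t_k)\ne D(z^*)$ forces $F(t_k)<\beta$ for every $k$. Hence $\hat z\to z^*$.

By continuity, $p(\hat S)\to\beta$ and $Q(\hat S)\to q$ almost surely. If $\gamma>0$, then also $\mathrm{Pow}(\hat S)\to\mathrm{Pow}(S^*)$, since the score has no atom at $z^*$. Bounded convergence in (1) gives both limits. $\square$

### A.3 Proof of Theorem 2

Applying (4) to $Z^o$ gives $e(S^o)=0$, and we have seen that $p(S^o)=\beta^o>0$. By (2), $\gamma\ge(1-q)\beta^o>0$.

**Lemma 2 (Supporting line).** *We have $0<\kappa\le1-q$, and every rule $S$ satisfies*
$$
e(S)\ge\kappa\{p(S)-\beta^o\}.
$$

*Proof.* The model gives $\mathbb E[L-q\mid X]=g(Z^o(X))$, where $g(z)=F_\epsilon(-z)-q$ is nonincreasing and $g(z^o)=\kappa\le1-q$. For every $x$,
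$$
\{g(Z^o(x))-\kappa\}\,\{S(x)-S^o(x)\}\ge0,
$$
because both factors are nonpositive when $Z^o(x)\ge z^o$ and both are nonnegative otherwise. Integrating, with $e(S^o)=0$, proves the inequality. Assumption 1(3) supplies a threshold rule with $e<0$ and $p\le\beta^o$, and the inequality for that rule forces $\kappa>0$. $\square$

We apply this line first to the competitors and then to UNEC.

*Proof of (a).* Since $Q(S^o)=q$, the rule $S^o$ is feasible by (1), which gives the lower bound. Now let $\mathrm{SDR}_m(S)\le q$, and write $p,e,Q$ for the values at $S$. By (2) and Lemma 2,
$$
\gamma\{\mathrm{Pow}(S)-\mathrm{Pow}(S^o)\}=(1-q)(p-\beta^o)-e\le(1-q-\kappa)(p-\beta^o),
$$
where $0\le1-q-\kappa\le1$. If $p\le\beta^o$, the right side is nonpositive. If $p>\beta^o$, then (1) gives $Q-q\le Q(1-p)^m\le(1-p)^m$, so
$$
\kappa(p-\beta^o)\le e=p(Q-q)\le(1-p)^m\le(1-\beta^o)^m.
$$
In either case $\mathrm{Pow}(S)-\mathrm{Pow}(S^o)\le(1-\beta^o)^m/(\kappa\gamma)$. By (1), the same bound holds for $\mathrm{Power}_m$. $\square$

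*Proof of (b).* Fix $a>0$. By Assumption 1(3) and (4), there is a $t$ with $D^o(t)<0$ and $F^o(t)>\beta^o-a$. Since $Z^o(X)$ has no atom at $t$, condition (3) gives
$$
\mathbb P\big(\mathbf 1\{Z(X)\ge t\}\ne\mathbf 1\{Z^o(X)\ge t\}\big)\to0.
$$
This probability bounds both $\mathbb E|F(t)-F^o(t)|$ and $\mathbb E|D(t)-D^o(t)|$. So, with probability tending to one, the training stage yields $D(t)\le-r_n$ and $F(t)-2r_n\ge\beta^o-a$.

Apply Lemma 1 conditionally on such a training outcome, and Lemma 2 to the realized rule $\hat S$. With probability tending to one,
$$
-\kappa a\le\kappa\{p(\hat S)-\beta^o\}\le e(\hat S)\le r_n.\tag{5}
$$
As $a$ is arbitrary, $p(\hat S)\to\beta^o$ and $e(\hat S)\to0$ in probability. Hence $Q(\hat S)\to q$ and, by (2), $\mathrm{Pow}(\hat S)\to\mathrm{Pow}(S^o)$ in probability. Both are bounded, so they also converge in mean. Finally, (1) gives
$$
\sup_m\mathrm{SDR}_m(\hat S)\le\mathbb E\,Q(\hat S)\to q,
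$$
$$
\sup_m|\mathrm{Power}_m(\hat S)-\mathrm{Power}_m(S^o)|\le\mathbb E|\mathrm{Pow}(\hat S)-\mathrm{Pow}(S^o)|\to0.
$$
This proves (b). Together with (a), it gives the last assertion of the theorem. $\square$
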